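# The large-width generalization error of narrow one-hidden-layer networks with polynomial activations and weight decay is uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical physics describes narrow one-hidden-layer networks, whose width is large but much smaller than the input dimension, through a few scalar order parameters. Pérez Ortiz et al. proposed such a description of training with weight decay for an arbitrary activation function. We prove that no computable description of this generality exists. From any Turing machine we compute a polynomial activation with rational coefficients, a weight decay and a finite sample-to-parameter ratio. At all sufficiently large widths in the narrow regime, the student explains at least 99% of the teacher's variance if the machine runs forever, and at most 1% if it halts. Inputs are Gaussian, teacher and student have the same architecture with unit readouts, and the loss is quadratic. The result holds for global empirical risk minimization and at any prescribed rational temperature, where the free entropy is also uncomputable. The proof encodes the subgroup tests of Bowen, Chapman, Lubotzky and Vidick in the teacher–student overlap matrix. The activations are specially built and of high degree, and the sample-to-parameter ratio and weight decay are large. The theorem makes no claim about ReLU, Erf or Bayes-optimal learning.

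## 1 Introduction and related works

The statistical physics of learning rests on the expectation that the typical performance of a large network is much simpler than the network itself. In the teacher–student committee machine, with input dimension $N$ and $K$ hidden units, the simplification has two steps. The limit $N\to\infty$ reduces the weights to $K\times K$ overlap matrices. The limit $K\to\infty$ is then taken assuming that each matrix has one diagonal value and one off-diagonal value of order $1/K$ [2].

Pérez Ortiz, Nwemadji, Barbier, Gerace, Ingrosso, Lauditi and Malatesta [1] carried out this programme by the replica method, for an arbitrary activation and $P=\tilde\alpha NK$ samples. They replace the classical spherical constraint by weight decay and cover both positive temperature and empirical risk minimization (ERM). Their prediction is an extremization over six scalars. They note that replica symmetry breaking may be needed to explain some of their observations.

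One might hope to reach an exact theory for all activations by adding order parameters or levels of symmetry breaking. We show that this cannot succeed, because the limit $K\to\infty$ is as hard as the halting problem. The obstruction uses the feature that separates [1] from the classical setting: under weight decay, a student unit need not have the same norm as a teacher unit.

**Related works —** At fixed $K$, the Bayes-optimal free entropy was established in [3] under a technical assumption. Large-width analyses include the quenched ReLU computation of [4], the specialization thresholds of [5] and the extensive-width theory of [6]. Symmetry breaking among hidden units at local minima is studied in [7]. The phenomenon here occurs at the global minimum.

Hardness results for training, such as [8, 9], concern finite networks and adversarial data. Our data are Gaussian and generated by a random teacher of the student's own architecture. The instance consists of one univariate polynomial and two numbers.

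The closest results in physics are the undecidability theorems for lattice systems [10, 11, 12]. We borrow from [11] the idea of letting a tiny energy decide between two phases, and Corollary 2(ii) parallels the size-driven transitions of [13]. For translation-invariant, finite-range spin models on $\mathbb Z^d$, however, the free energy density is computable, since boundaries are negligible. Here the free entropy itself cannot be approximated. To our knowledge, no uncomputability result was known for the typical performance of a teacher–student model.

Our source of undecidability is the disproof of the Aldous–Lyons conjecture [14, 15], which builds on MIP\*=RE [16]. The passage to finite samples uses the small-ball method [17].

**Contributions —**

- We prove that no algorithm approximates the large-width generalization error or free entropy of the model of [1] for all polynomial activations, weight decays and sample-to-parameter ratios.
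- In the same class, the width at which the asymptotic behaviour sets in has no computable bound, and the two-value form of the overlap matrix can fail.
- As an intermediate step, we show that the infimum of $K^{-1}\sum_{k,l}\psi(O_{kl})$ over orthogonal matrices of all sizes cannot be approximated from the polynomial $\psi$.

## 2 Setting and main results

### 2.1 The learning problem and its Gibbs measure

We use the regression model of [1] with unit readouts. For weights $W\in\mathbb R^{K\times N}$, let $V=W/\sqrt N$ have rows $v_k$, and set
$$
f_V(x)=\frac1{\sqrt K}\sum_{k\le K}\Big(\sigma(v_k\cdot x)-\mathbb E\,\sigma(|v_k|z)\Big),\qquad z\sim\mathcal N(0,1).
$$
The subtracted term is the bias that centres the output. The teacher $W^\star$ has i.i.d. standard Gaussian entries. The $P=\tilde\alpha NK$ samples are $x^\mu\sim\mathcal N(0,I_N)$ and $y^\mu=f_{V^\star}(x^\mu)+\sqrt\Delta\,z^\mu$, with independent standard Gaussian noise $z^\mu$. Define
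$$
\mathcal L(W)=\frac12\sum_{\mu\le P}\big(y^\mu-f_V(x^\mu)\big)^2+\frac\lambda2\|W\|_F^2,\qquad
\mathcal Z=\int e^{-\beta\mathcal L(W)}dW,\qquad \Phi=\frac{\ln\mathcal Z}{NK}.
$$

Norms of functions are taken in $L^2$ of the Gaussian measure. The generalization error in excess of the noise is $\mathcal E(V)=\|f_V-f_{V^\star}\|^2$. For $\beta<\infty$, let $\mathcal E_\beta=\langle\mathcal E\rangle$ be its average under the Gibbs measure $e^{-\beta\mathcal L}/\mathcal Z$. Let $\mathcal E_\infty$ be its value at an arbitrary global minimizer of $\mathcal L$. Statements about $\Phi$ apply only when $\beta<\infty$.

The *narrow limit* takes the disorder average, then $N\to\infty$, then $K\to\infty$.

### 2.2 Main results: no algorithm for the free entropy or the test error

**Theorem 1.** *Fix rationals $\varepsilon\in(0,1/2)$ and $\Delta\ge0$, and let $\beta$ be a positive rational or $\infty$. There is an algorithm that maps a Turing machine $M$ to a polynomial $\sigma\in\mathbb Q[z]$ with $|\operatorname{Var}\sigma(z)-1|\le\varepsilon$, positive integers $\tilde\alpha,K_0$, and rationals $\lambda>0$, $\gamma\in(0,1)$, $\Phi_c$, with the following property. Let $N\to\infty$ with $K\le\gamma N$, where $K$ may be fixed or growing.*

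*(a) If $M$ does not halt and $K\ge K_0$, then with probability tending to one*
$$\mathcal E_\beta\le\varepsilon,\qquad \Phi\le\Phi_c-1.$$

*(b) If $M$ halts, there is a finite $K_1$ such that for $K\ge K_1$, with probability tending to one,*
$$\mathcal E_\beta\ge1-\varepsilon,\qquad \Phi\ge\Phi_c+1.$$

*At fixed $K$, the same bounds hold for all limit points of $\mathbb E\,\mathcal E_\beta$ and $\mathbb E\,\Phi$.*

The two outcomes are almost perfect learning and almost no improvement on the zero predictor. The theorem covers the sequential limit of [1], every joint limit $1\ll K\ll N$, and proportional widths with a small enough ratio.

**Corollary 2.** *Fix $\varepsilon,\Delta,\beta$ as above.*

*(i) No algorithm, given $(\sigma,\tilde\alpha,\lambda)$, always returns a number at distance less than $1/2-\varepsilon$ from a limit point of $\mathcal E_\beta$ in the narrow limit. The same holds for $\Phi$, with distance less than $1$.*

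*(ii) For every computable integer-valued function $F\ge0$, there is a halting machine $M$ whose instance satisfies the conclusion of (a) at all widths $K_0\le K\le K_0+F(M)$, although it satisfies (b) at all large widths.*

*(iii) Let $\beta=\infty$ and let $M$ halt. There is $c>0$ such that, for each fixed $K\ge K_1$ and with probability tending to one, at least $cK$ rows of the ERM overlap matrix $m=WW^{\star\top}/N$ contain two entries of modulus at least $c$.*

Part (i) rules out every formula that can be evaluated to a prescribed accuracy, however many order parameters it has. In particular, any effective rule for extracting a prediction from the equations of [1] fails on some polynomial activation. Part (iii) shows that the form $m=m_dI+(m_a/K)\mathbf 1\mathbf 1^\top$, with bounded $m_a$, fails on the halting instances.

**The underlying matrix problem —** For a polynomial $\psi$ divisible by $t^2$, write $\Psi(t)=\sum_l\psi(t_l)$ for a vector $t$, and set
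$$
\vartheta_K=\min_{1\le K'\le K}\ \min_{O\in \mathrm O(K')}\frac1{K'}\sum_{k,l}\psi(O_{kl}),\qquad \vartheta_\infty=\inf_K\vartheta_K .
$$
These numbers are bounded in modulus by the sum of the moduli of the coefficients of $\psi$.

**Theorem 3.** *From $M$ one can compute $\psi\in t^2\mathbb Q[t]$ such that $\vartheta_\infty\le-1$ if $M$ halts and $\vartheta_\infty\ge1$ otherwise. Moreover, for some $\theta>0$, every unit vector with $\Psi(t)<1$ has two coordinates of modulus at least $\theta/2$.*

Appendix A proves Theorem 3. Appendix B transfers it to the population risk. Appendix C proves Theorem 1 and Corollary 2.

## 3 Competing phases in the large-width limit

This section describes the mechanism informally. The activation is close to a multiple of $z^2+az^n$, with $n$ large and the two terms of comparable variance. The weight decay is chosen so that two phases have almost the same risk.

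**The specialized phase —** Every student unit copies a teacher unit. The error is small and the student pays the full weight decay.

**The collapsed phase —** Every student unit has a small norm $r$, and the error is close to the teacher's variance. At this norm the activation is nearly quadratic. The student directions must then form an orthonormal basis of the teacher's span, but to leading order any basis will do. This phase therefore carries a free matrix $O\in\mathrm O(K)$.

**Lifting the degeneracy —** Let $c_j(\rho)$ be the $j$-th Hermite coefficient of $\sigma(\rho\,\cdot)$. A unit of norm $r$ and a teacher unit at cosine $t$ have output covariance $\sum_{j\ge1} c_j(r)c_j(1)t^j$. With equal norms, every coefficient would be nonnegative. With different norms, a small change in $\sigma$ lets us prescribe them, so that the collapsed phase acquires an energy proportional to $\sum_{k,l}\psi(O_{kl})$. The sign of $\vartheta_\infty$ then decides which phase wins.

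**Computation in an orthogonal matrix —** Near the identity, $O=I+\theta A+\theta^2A^2/2+\cdots$ with $A$ antisymmetric. View $A$ as an edge-coloured graph. To first order, an entry of $O$ records the colour of an edge. To second order, it records the triangles containing that edge, and a diagonal entry records the colours at a vertex. A function of single entries can thus enforce local rules on a graph. By [14, 15], it is undecidable whether such rules can be approximately satisfied by a finite graph.

## 4 Discussion and conclusion

An exact and effective theory of narrow networks with weight decay must restrict the activation or the range of parameters. Our instances lie close to a first-order transition, but the difficulty is more than that of testing a real number for equality. The free entropy in the two cases differs by a known positive amount, and it still cannot be computed to that accuracy.

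The degree of $\sigma$ and the parameters $\tilde\alpha$ and $\lambda$ depend on $M$ and are very large. We do not know whether uncomputability persists at a fixed degree, for bounded activations, or at moderate $\tilde\alpha$. The results concern equilibrium, not the states reached by gradient descent. They do not contradict the predictions of [1] for ReLU and Erf, or those for Bayes-optimal learning, where student and teacher norms agree.

# Supplementary Material

## A Encoding the halting problem in orthogonal matrices

In this appendix, $C$ and the constants in $\mathcal O(\cdot)$ are computable from $M$. They do not depend on $K$ or on the small rational $\theta$. Each smallness requirement compares $\theta$ with such a constant, so a suitable $\theta$ can be computed.

### A.1 Subgroup tests

Let $\mathbb F$ be the free group on a finite set $\mathcal S$, with identity $e$. The elements of $\mathcal S\cup\mathcal S^{-1}$ are *letters*. Let $\mathcal B\subset\mathbb F$ be finite and let $\mathcal G$ be a family of subsets of $\mathcal B$. A point $x$ of a set with an $\mathbb F$-action is *accepted* if $\{w\in\mathcal B:wx=x\}\in\mathcal G$.

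**Theorem A** ([14, Theorems 7.3 and 7.4], [15, Theorem 1.1]). *From $M$ one can compute $\mathcal S,\mathcal B,\mathcal G$ and a rational $\eta>0$ with the following property. If $M$ halts, some action on a nonempty finite set has all its points accepted. Otherwise, every action on a nonempty finite set has at least a fraction $\eta$ of its points rejected.*

A test in [14] is a distribution over finitely many such conditions. We have taken their conjunction, which preserves perfect actions and can only increase the rejected fraction.

We make two normalizations. First, add a generator that the test ignores. In the halting case, replace the perfect action on $X$ by the action on $X\times\mathbb Z_3$ in which the new generator rotates the second coordinate. Every orbit then has at least three points. Second, enlarge $\mathcal B$ to the ball of some radius $d_0\ge2$, with the test ignoring the added words.

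### A.2 The potential

Let $L=|\mathcal B|^3$. A map $\tau:\mathcal B\to\{1,\dots,L\}$ has *label* $\tau(e)$, and we write $\Lambda(\tau)=\tau(\mathcal B)\setminus\{\tau(e)\}$. Say that $\tau$ is *consistent with* $\tau'$ if, for all letters $g$ and all $w\in\mathcal B$ with $gw\in\mathcal B$,
$$
\tau(w)=\tau'(e)\ \Longrightarrow\ \tau(gw)=\tau'(g).
$$
We use four finite collections of objects.

- A *type* is a map $\tau$ that is consistent with itself, has $|\Lambda(\tau)|\ge2$, and satisfies $\{w:\tau(w)=\tau(e)\}\in\mathcal G$.
- A *colour* is a pair $c=\{\tau,\tau'\}$ of mutually consistent types with $\tau'(e)\in\Lambda(\tau)$, $\tau(e)\in\Lambda(\tau')$ and $\Lambda(\tau)\cap\Lambda(\tau')\ne\emptyset$.
- A *star* with centre $\tau$ is a set of colours $\{\tau,\tau_j\}$, one for each $j\in\Lambda(\tau)$, where $\tau_j$ has label $j$. A star contains at least two colours, so it determines its centre.
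- A *fan* over the colour $\{\tau,\tau'\}$ is a family of types $\tau_j$, one for each $j\in\Lambda(\tau)\cap\Lambda(\tau')$, where $\tau_j$ has label $j$ and forms a colour with each of $\tau$ and $\tau'$. Fans are nonempty.

Choose rational weights $a_c\in[1,2]$, indexed by colours, at which no nonzero quadratic form with integer coefficients of modulus at most $50L$ vanishes. There are finitely many such forms, so the weights exist and can be found by search. They are distinct, and for small $\theta$:

> **(G)** A form of this kind whose value at $(a_c)$ is $\mathcal O(\theta^{1/2})$ is identically zero.

Put $a(\tau,\tau')=a_{\{\tau,\tau'\}}\operatorname{sign}(\tau'(e)-\tau(e))$. For a fan $\mathfrak f$ over $\{\tau,\tau'\}$, put $\xi(\mathfrak f)=\sum_ja(\tau,\tau_j)a(\tau_j,\tau')$, which is symmetric in $\tau,\tau'$. Define
$$
S_0=\Big\{1-\tfrac{\theta^2}2\sum_{c\in\mathfrak s}a_c^2:\ \mathfrak s\text{ a star}\Big\},\qquad
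S_1=\Big\{\pm\theta a_c+\tfrac{\theta^2}2\xi(\mathfrak f):\ \mathfrak f\text{ a fan over }c\Big\},
$$
$$
\phi(t)=\min\Big\{\theta^{-3}t^2,\ \ \theta^{-5}\operatorname{dist}(t,S_1)^2,\ \ \theta^{-5}\operatorname{dist}(t,S_0)^2-\theta^{-2}\Big\}.
$$
The distance to an empty set is infinite. The *cost* of a unit vector is $\Gamma(t)=\theta^{-2}+\sum_l\phi(t_l)$. For an orthogonal matrix $O$, let $\bar\Gamma(O)$ be the mean cost of its rows. It equals the mean cost of its columns.

### A.3 A halting machine gives a matrix of small cost

Take a perfect action whose orbits have at least three points, and measure distances in its Schreier graph. Greedily assign labels in $\{1,\dots,L\}$ so that distinct points within distance $3d_0$ get different labels. Let $\tau_x(w)$ be the label of $wx$, and call $x\ne y$ *neighbours* if their distance is at most $d_0$.

If $y\in\mathcal Bx$ and $\tau_x(w)=\tau_y(e)$, then $wx=y$. Hence each $\tau_x$ is a type, and neighbours have mutually consistent types. For neighbours $x,y$, the labels in $\Lambda(\tau_x)\cap\Lambda(\tau_y)$ correspond bijectively to their common neighbours, because a neighbour of $x$ and a neighbour of $y$ are within distance $3d_0$.

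A common neighbour always exists. At distance at least two, take an interior point of a geodesic. At distance one, take a third point of the orbit at distance one from $x$ or $y$. Thus $\{\tau_x,\tau_y\}$ is a colour, the common neighbours give a fan over it, and the colours at each point form a star.

Set $A_{xy}=a(\tau_x,\tau_y)$ for neighbours and $A_{xy}=0$ otherwise. Then $A$ is antisymmetric and $\|A\|_{\rm op}\le2L$. The matrix $O=e^{\theta A}$ is orthogonal and equals $I+\theta A+\theta^2A^2/2+\mathcal O(\theta^3)$ in operator norm.

In each row of $O$, the diagonal entry is within $\mathcal O(\theta^3)$ of $S_0$. The at most $L$ entries at neighbours are within $\mathcal O(\theta^3)$ of $S_1$. The remaining entries have sum of squares $\mathcal O(\theta^4)$. Therefore
$$
\bar\Gamma(O)\le C\theta. \tag{1}
$$

### A.4 A matrix of small cost gives an almost perfect action

Let $O\in\mathrm O(K)$ be arbitrary. We construct an action on $K$ points with at most $C\bar\Gamma(O)K$ rejected points.

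**Single vectors.** Let $t$ be a unit vector. If the third expression in $\phi(t_l)$ is less than one, then $t_l>3/4$, which holds for at most one $l$. Call $t_l$ the *pivot* if that expression is negative. Without a pivot, $\Gamma(t)\ge\theta^{-2}$. With a pivot at distance $d$ from $S_0$, the cost is $\theta^{-5}d^2$ plus the nonnegative values of $\phi$ at the other entries. So $\Gamma\ge0$.

Call an entry *visible* if its modulus is at least $\theta/2$. Without a pivot there are at most $4\theta^{-2}\le4\Gamma$ visible entries. With a pivot, the other entries have sum of squares at most $4L\theta^2+2d$, so at most $16L+8\sqrt{\theta\Gamma}$ of them are visible. In both cases
$$
\#\{\text{visible entries of }t\}\le C(1+\Gamma(t)). \tag{2}
$$

Call $t$ *good* if $\Gamma(t)<1$. A good vector consists of:

- a pivot within $\theta^{5/2}$ of $S_0$;
- at most $24L$ *edge entries*, each within $\theta^{5/2}$ of $S_1$;
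- invisible entries whose squares sum to less than $\theta^3$.

An edge entry equals $\pm\theta a_c+\mathcal O(\theta^2)$ for a unique colour $c$. If $\mathfrak s$ is a star associated with the pivot, then $|t|^2=1$ gives
$$
\sum_{\text{edge entries }l}a_{c(l)}^2-\sum_{c\in\mathfrak s}a_c^2=\mathcal O(\theta^{1/2}).
$$
By (G), the colours of the edge entries are exactly those of $\mathfrak s$, each occurring once.

**The graph.** Permute the columns of $O$ so that all entries above $3/4$ lie on the diagonal. Join indices $x\ne y$ if $O_{xy}$ or $O_{yx}$ is visible. Call $x$ *good* if row $x$ and column $x$ are both good, and *bad* otherwise. For good $x$, let $\tau_x$ be the centre of the star of row $x$.

By (2), good vertices have degree at most $C$, and $\sum_{x\text{ bad}}(1+\deg x)\le C\bar\Gamma K$. Hence at most $C\bar\Gamma K$ vertices lie within distance four of a bad vertex.

**Triangles.** Let $x,y$ be adjacent and good. Orthogonality of their rows gives
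$$
O_{xy}+O_{yx}=\theta^2\sum_z\pm\, a_{c(x,z)}a_{c(y,z)}+\mathcal O(\theta^{5/2}).
$$
Here $z$ ranges over the columns in which both rows have an edge entry, and $c(x,z)$ is the colour of $O_{xz}$. Products involving invisible entries have been absorbed in the error by Cauchy–Schwarz.

The right side is $\mathcal O(\theta^2)$. So $O_{xy}$ and $O_{yx}$ are edge entries with opposite signs and the same colour $c=\{\tau,\tau'\}$, and $c$ contains both $\tau_x$ and $\tau_y$. Inserting their second-order terms, we obtain fans $\mathfrak f,\mathfrak f'$ over $c$ with
$$
\xi(\mathfrak f)+\xi(\mathfrak f')=2\sum_z\pm\, a_{c(x,z)}a_{c(y,z)}+\mathcal O(\theta^{1/2}).
$$
By (G), the two sides without the error term agree as quadratic forms.

Let $\tau_j$ belong to $\mathfrak f$. The monomial $a_{\{\tau,\tau_j\}}a_{\{\tau',\tau_j\}}$ determines $\tau_j$ and hence the sign with which it can occur on the left. Its coefficient there is therefore nonzero, so it also occurs on the right. Thus some $z$ satisfies
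$$
\{c(x,z),c(y,z)\}=\big\{\{\tau,\tau_j\},\{\tau',\tau_j\}\big\}.
$$
Now $\tau_x\in c\cap c(x,z)$, $\tau_y\in c\cap c(y,z)$ and $\tau_j\notin c$. It follows that $c=\{\tau_x,\tau_y\}$. This holds for every edge between good vertices, so $\tau_z=\tau_j$ whenever $z$ is good.

Call $x$ *interior* if it and all its neighbours are good. For interior $x$ we have proved:

1. The neighbours of $x$ carry the labels in $\Lambda(\tau_x)$, each exactly once, and $\tau_x$ is consistent with their types.
2. If $y$ is a neighbour of $x$ and $j\in\Lambda(\tau_x)\cap\Lambda(\tau_y)$, then the neighbour of $x$ with label $j$ is adjacent to $y$.

**The action.** For interior $x$ and $w\in\mathcal B$, let $x_w$ be the vertex with label $\tau_x(w)$ among $x$ and its neighbours. If $x$ and $y=x_w$ are interior, $g$ is a letter and $gw\in\mathcal B$, then
$$
x_{gw}=y_g. \tag{3}
$$
Indeed, both vertices have the same label $j$, by consistency. They coincide by property 1 if $y=x$ or if $j$ is the label of $x$ or $y$. Otherwise they coincide by property 2.

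For $g\in\mathcal S$, consider $x\mapsto x_g$ on the vertices at distance more than two from the bad set. This map is injective, since (3) gives $(x_g)_{g^{-1}}=x$. Extend it to a permutation of all $K$ vertices. These permutations define an action of $\mathbb F$.

At distance more than three from the bad set, (3) also gives $g^{-1}x=x_{g^{-1}}$. At distance more than four, induction on word length gives $wx=x_w$ for all $w\in\mathcal B$. Such a point is fixed by exactly those $w\in\mathcal B$ with $\tau_x(w)=\tau_x(e)$, so it is accepted.

By Theorem A, there is therefore a computable rational $\eta'\in(0,1]$, independent of $\theta$, such that
$$
M\text{ does not halt}\ \Longrightarrow\ \bar\Gamma(O)\ge\eta'\ \text{ for every orthogonal }O. \tag{4}
$$

### A.5 Proof of Theorem 3

Fix $\theta$ small enough that the bound in (1) is at most $\eta'/4$. The function $\theta^{-2}+\phi(t)/t^2$ is constant near zero, takes rational values at rational points, and has a computable Lipschitz constant on $[-1,1]$. A Bernstein polynomial $q\in\mathbb Q[t]$ approximates it within $\eta'/8$. Set
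$$
\psi(t)=\frac8{\eta'}\,t^2\Big(q(t)-\frac{\eta'}2\Big).
$$
Every unit vector satisfies $|\Psi(t)-(8\Gamma(t)/\eta'-4)|\le1$. The two bounds on $\vartheta_\infty$ follow from (1) and (4). If $\Psi(t)<1$, then $t$ is good, so it has a pivot and at least two edge entries. ∎

## B The population risk

Let $U\in\mathbb R^{K\times N}$ have orthonormal rows $u_1,\dots,u_K$, and define
$$
R(V)=\|f_V-f_U\|^2+\frac{\bar\lambda}K\|V\|_F^2 .
$$
Let $\psi$ be given by Theorem 3.

**Proposition 4.** *From $M$ and $\varepsilon$ one can compute $\sigma\in\mathbb Q[z]$ with $|\operatorname{Var}\sigma(z)-1|\le\varepsilon$, an integer $K_0$, and positive rationals $\bar\lambda,R_c,C_0$ and $\omega\le1$ with the following property. In each case below there is $V_0$ with $\|V_0\|_{\rm op}\le C_0$ and $R(V_0)\le2$ for which the stated conclusions hold.*

*(a) Suppose $K\ge K_0$ and $\vartheta_K\ge1$. Then $\inf R\ge R_c+\omega$, and $R(V)\le R(V_0)+\omega$ implies $\|f_V-f_U\|^2\le\varepsilon/2$.*

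*(b) Suppose $M$ halts and $K\ge K_1$, for a suitable finite $K_1$. Then $R(V_0)\le R_c-\omega$, and $R(V)\le R(V_0)+\omega$ implies $\|f_V-f_U\|^2\ge1-\varepsilon/2$.*

We construct an activation of variance close to four and halve it at the end.

### B.1 The activation

Write $\psi(t)=\sum_{j=2}^D\psi_jt^j$, adding zero coefficients so that $D\ge5$. Let $h_j$ be the orthonormal Hermite polynomials, and put $\delta=\varepsilon/8$. For even $n$, set
$$
\zeta=\frac{\mathbb E[z^nh_2(z)]}{\sqrt{\operatorname{Var}z^n}}=\frac{n\,(n-1)!!}{\sqrt{2\big((2n-1)!!-((n-1)!!)^2\big)}}.
$$
This tends to zero, because $(2n-1)!!\ge2^{n/2}((n-1)!!)^2$. Fix an even $n\ge D+3$ with
$$
\zeta\le\delta/28,\qquad 12(1-\delta/8)^{(n-5)/2}\le1. \tag{5}
$$
Fix a rational $a'>0$ with $a'^2\,\mathbb Ez^{2n-2}\le\zeta^2/4$. Let $a>0$ range over the values for which $b=a\sqrt{\operatorname{Var}z^n}$ satisfies $|b^2-2|\le\delta$. Define
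$$
\sigma_0(z)=z^2+az^n+a'z^{n-1},\qquad c_j^0(\rho)=\mathbb E[\sigma_0(\rho z)h_j(z)].
$$
A monomial has positive Hermite coefficients in all degrees of its parity up to its own degree. Hence $c_j^0(\rho)>0$ for $2\le j\le n$ and $\rho>0$.

For a small rational $r>0$, put $s=r^{D+1}$ and
$$
p=-\sum_{j=2}^D\frac{\psi_j}{2c_j^0(1)}\,h_j,\qquad \sigma(z)=\sigma_0(z)+s\,p(z/r)+rz,
$$
$$
c_j(\rho)=\mathbb E[\sigma(\rho z)h_j(z)],\qquad \bar\lambda=2\sqrt2\,c_2(1)-4r^2 .
$$
When $a$ is rational, $\sigma$ has rational coefficients and $\bar\lambda$ is rational.

In this appendix, the positive constants $c,C$ and those in $\mathcal O(\cdot)$ are computable from $\psi,\delta,n,a'$. They do not depend on $r,a,K,N$. We take $r$ smaller than finitely many such constants, and then choose $a$ in B.3.

For $j\ge2$ we have $c_j(\rho)-c_j^0(\rho)=s\,\pi_j(\rho/r)$, where $\pi_j(u)=\mathbb E[p(uz)h_j(z)]$ has degree at most $D$ and is divisible by $u^2$. Thus
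$$
|c_j(\rho)-c_j^0(\rho)|\le C\big(r^{D-1}\rho^2+r\rho^D\big),\qquad -2\pi_j(1)c_j^0(1)=\psi_j, \tag{6}
$$
with $\psi_j=0$ for $j>D$. The coefficients of $\sigma-\sigma_0$ are $\mathcal O(r)$, and $\sigma'(0)\ge r/2$. With $\kappa_\star=\sum_{j\ge2}c_j(1)^2$, it follows from (5) that
$$
|\operatorname{Var}\sigma(z)-4|\le2\delta,\qquad|\kappa_\star-4|\le2\delta,\qquad|\bar\lambda-4|\le\delta. \tag{7}
$$

### B.2 One-body and pair energies

Write a student unit as $v=\rho\hat v$ with $|\hat v|=1$, and set $t_l=\hat v\cdot u_l$, so that $|t|\le1$. For unit vectors $u,u'$, we have $\mathbb E[h_i(u\cdot x)h_j(u'\cdot x)]=\mathbf 1_{i=j}(u\cdot u')^j$. Therefore
$$
R(V)=R_0+\frac1K\sum_kE(v_k)+\frac1K\sum_{k\ne k'}\kappa(v_k,v_{k'})+\frac1K\Big|\sum_kc_1(\rho_k)\hat v_k-c_1(1)\sum_lu_l\Big|^2, \tag{8}
$$
where $R_0=\kappa_\star-2r^4$ and
$$
\kappa(v,v')=\sum_{j\ge2}c_j(\rho)c_j(\rho')(\hat v\cdot\hat v')^j,\qquad
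E(v)=2r^4+\bar\lambda\rho^2+\sum_{j\ge2}c_j(\rho)\Big(c_j(\rho)-2c_j(1)\sum_lt_l^j\Big).
$$
Since $|\sum_lt_l^j|\le1$ for $j\ge2$, completing squares and using (7) gives
$$
E(v)\ge3\rho^2-5. \tag{9}
$$

**Pairs repel.** Put $w(\rho)=\rho^2+\rho^n$. Then $c_2^0\ge\zeta w$ and $\sum_{j\text{ odd}}(c_j^0)^2\le\zeta^2w^2/4$, and the other even coefficients are nonnegative. For $j\ge2$, also $|c_j^0|\le Cw$, and $|c_j-c_j^0|\le Crw$ by (6). Hence, for all $v,v'$,
$$
\kappa(v,v')\ge\big(\tfrac34\zeta^2-Cr\big)\,w(\rho)w(\rho')(\hat v\cdot\hat v')^2\ge\tfrac12\zeta^2(v\cdot v')^2. \tag{10}
$$

**Small norms.** Put $g_j(\rho)=c_j(\rho)-\sqrt2\rho^2\mathbf 1_{j=2}$. The choice of $\bar\lambda$ gives the identity
$$
E(v)=2(\rho^2-r^2)^2+2\sqrt2\,c_2(1)\rho^2(1-|t|^2)+J, \tag{11}
$$
$$
J=2\sqrt2\rho^2g_2(\rho)+\sum_{j\ge2}g_j(\rho)^2-2\sum_{j\ge2}g_j(\rho)c_j(1)\sum_lt_l^j .
$$
For $\rho\le1$, (6) gives $|J|\le C\max(\rho,r)^{D+1}$. So there is a computable rational $\rho_0\le1/2$, independent of $r$, such that
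$$
E(v)\ge\rho^4/2>r^D\qquad\text{for }2r\le\rho\le\rho_0. \tag{12}
$$
For $\rho\le2r$, the condition $n-1\ge D+2$ gives $g_j(\rho)=s(\pi_j(\rho/r)+\mathcal O(r))$. By (6),
$$
J=s\big(\Psi(t)+\mathcal O(r+|\rho/r-1|)\big). \tag{13}
$$

### B.3 Balancing the two phases

For $\rho\ge\rho_0$ and $2\le j\le n$, we have $c_j^0(\rho)\ge c\rho^{n-1}$, while the error in (6) is at most $Cr\rho^{n-1}$. So $c_j(\rho)\ge c$. Writing $\bar E(\rho)=E(\rho u_1)$, we obtain
$$
E(v)-\bar E(\rho)=2\sum_{j\ge2}c_j(\rho)c_j(1)\Big(1-\sum_lt_l^j\Big)\ge c\Big(1-\sum_lt_l^3\Big)\qquad(\rho\ge\rho_0). \tag{14}
$$

On $[0,2]$ we have $\bar E=\bar E_0+\mathcal O(r)$, where
$$
\bar E_0(\rho)=2\rho^4+2\sqrt2\,b\zeta\rho^n(\rho^2-1)+b^2(\rho^{2n}-2\rho^n)+b_1^2(\rho^{2n-2}-2\rho^{n-1})
$$
and $b_1^2=\sum_{j\ge3\text{ odd}}c_j^0(1)^2\le\zeta^2/4$. By (5):

- If $\rho^2\le1-\delta/8$, then $\bar E_0(\rho)\ge\rho^4(2-12\rho^{n-5})\ge\rho^4$.
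- If $\rho^2\ge1-\delta/8$ and $b^2=2-\delta$, then $\bar E_0(\rho)\ge\delta/2-7\zeta\ge\delta/4$.
- If $b^2=2+\delta$, then $\bar E_0(1)\le-\delta$.

Together with (9), these show that $\min_{\rho\ge\rho_0}\bar E(\rho)$ is continuous in $a$ and changes sign on the allowed interval. Choose a rational $a$ with
$$
\Big|\min_{\rho\ge\rho_0}\bar E(\rho)\Big|<sr. \tag{15}
$$
A search finds one, since for rational $a$ this is a decidable condition on a polynomial with rational coefficients. Let $\rho_1\le2$ attain the minimum.

Call a unit *excited* if $E(v)>r^D=s/r$. By (12), every other unit is either *short*, with $\rho<2r$, or *long*, with $\rho>\rho_0$. By (11), (13) and $D\ge5$, a short unit satisfies
$$
|\rho/r-1|\le C\sqrt r,\qquad1-|t|^2\le Cr,\qquad E(v)\ge s\big(\Psi(t)-C\sqrt r\big). \tag{16}
$$
By (14), (15) and the first bullet above, a long unit satisfies
$$
\rho^2\ge1-\delta,\qquad\min_l|\hat v-u_l|^2\le Cr,\qquad E(v)\ge-sr. \tag{17}
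$$

### B.4 A lower bound uniform in the width

**Lemma 5.** *Suppose $R(V)\le R_0+s$. Let $\nu$ be the fraction of units that are not long, and let $t_k=(\hat v_k\cdot u_l)_l$. Then*
$$
\frac{R(V)-R_0}s\ge\frac1K\sum_{k\text{ short}}\Psi(t_k)-C\sqrt r,\qquad
\frac1K\sum_{k\text{ short}}\Psi(t_k)\ge\nu\,\vartheta_K-C\sqrt r, \tag{18}
$$
$$
(1-\delta)(1-\nu)\le\frac{\|V\|_F^2}K\le2(1-\nu)+Cr. \tag{19}
$$

*Proof.* Every unit has $E\ge-Cs$, and the last two terms in (8) are nonnegative. Hence $\sum_kE(v_k)_+\le CsK$, and at most $CrK$ units are excited. The first inequality in (18) follows from (16) and (17). The bounds (19) follow from (17) and from $\rho^2\le2+E_+$, which is a consequence of (9).

It remains to compare the short units with an orthogonal matrix. By (8) and (10), $\sum_{k\ne k'}(v_k\cdot v_{k'})^2\le CsK$. Unexcited units have norm at least $r/2$, so over those units
$$
\sum_{k\ne k'}(\hat v_k\cdot\hat v_{k'})^2\le CrK. \tag{20}
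$$
Replace the singular values of the matrix of these $\hat v_k$ by one. Since $|x-1|\le|x^2-1|$ for $x\ge0$, this gives an orthonormal family $(y_k)$ with $\sum_k|y_k-\hat v_k|^2\le CrK$.

Assign to each long unit its nearest teacher index, and let $I$ be the set of indices used. Two long units with the same index have cosine at least $1/2$. By (20), the number $K'=K-|I|$ therefore lies in $[\nu K,\nu K+CrK]$.

For each $l\in I$, pick a long unit $k(l)$ assigned to it. Bessel's inequality gives
$$
\sum_{l\in I}\ \sum_{k\text{ short}}(y_k\cdot u_l)^2\le\sum_{l\in I}|u_l-y_{k(l)}|^2\le CrK.
$$
By (16), the components of the short $y_k$ outside the teacher's span also have total squared norm at most $CrK$.

Let $Y$ be the matrix $(y_k\cdot u_l)$ with $k$ short and $l\notin I$, padded with zero rows to size $K'\times K'$. It is a contraction, and the preceding estimates give $\|Y\|_F^2\ge K'-CrK$. Since $(1-x)^2\le1-x^2$ on $[0,1]$, replacing its singular values by one gives $O\in\mathrm O(K')$ with $\|O-Y\|_F^2\le CrK$.

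After padding with zeros, $O$ and the array $(t_{kl})_{k\text{ short},\,l\le K}$ are thus at squared Frobenius distance at most $CrK$. On $[-1,1]$ we have $|\psi(x)-\psi(x')|\le C(|x|+|x'|)|x-x'|$. By Cauchy–Schwarz,
$$
\sum_{k\text{ short}}\Psi(t_k)\ge\sum_{k,l}\psi(O_{kl})-C\sqrt r\,K\ge K'\vartheta_K-C\sqrt r\,K .
$$
This also holds trivially if $K'=0$. As $|\vartheta_K|\le C$, the second inequality in (18) follows. ∎

### B.5 Trial configurations and proof of Proposition 4

In case (a), take $K'=1$, $O=(1)$ and $\rho=\rho_1$. In case (b), take $\rho=r$ and some $O\in\mathrm O(K')$ with $\frac1{K'}\sum\psi(O_{kl})\le\vartheta_\infty+r$. Below, $C_r$ is a computable constant that may depend on $r$ but not on $K'$.

Let $K''$ be the largest multiple of $K'$ not exceeding $(1-s)K$. The first $K''$ student units are the rows of $\rho\operatorname{diag}(O,\dots,O)$, in the basis $u_1,\dots,u_{K''}$. Their pair terms vanish. Their mean one-body energy is at most $sr$ in case (a), by (15). It is at most $s(\vartheta_\infty+Cr)$ in case (b), by (11) and (13).

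The remaining $K-K''\ge sK$ units cancel the linear term in (8). The vector to be cancelled has norm at most $C\sqrt K$. Since $c_1(0)=0$ and $c_1'(0)=\sigma'(0)\ge r/2$, for $K\ge C_r$ it is cancelled exactly by giving all these units one common weight $v$ with $|v|\le C_r/\sqrt K$.

The Hermite components of degree at least two contributed by these units have norm at most $C\sqrt K|v|^2\le C_r/\sqrt K$. Up to this error, they enter the rest of (8) as zero units would, and $E(0)=2r^4$.

For $K\ge C_rK'$, the resulting $V_0$ satisfies $\|V_0\|_{\rm op}\le C_r$ and
$$
R(V_0)\le R_0+Csr\quad\text{in case (a)},\qquad R(V_0)\le R_0+s\vartheta_\infty+Csr\quad\text{in case (b)}.
$$
This defines $C_0$, the computable $K_0$, and $K_1$. Now let $R(V)\le R(V_0)+sr$, so that Lemma 5 applies.

*Case (a).* Since $\vartheta_K\ge1$, (18) gives $\nu\le C\sqrt r$. By (19) and (7),
$$
\|f_V-f_U\|^2=R(V)-\bar\lambda\|V\|_F^2/K\le4+3\delta-(4-\delta)(1-2\delta)\le12\delta.
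$$
Lemma 5 also gives $\inf R\ge R_0-s/8$.

*Case (b).* By (18), $\nu\vartheta_\infty\le\vartheta_\infty+C\sqrt r$. Since $\vartheta_\infty\le-1$, this gives $1-\nu\le C\sqrt r$. By (18), (19) and (7),
$$
\|f_V-f_U\|^2\ge R_0-C\sqrt r\ge4-3\delta.
$$
Also $R(V_0)\le R_0-7s/8$.

Finally, replace $\sigma$ by $\sigma/2$ and $\bar\lambda$ by $\bar\lambda/4$, which divides $R$ and the error by four. The proposition holds with $\omega=sr/4$ and $R_c=(R_0-s/2)/4$. ∎

## C Finite sample-to-parameter ratio and positive temperature

Take the data of Proposition 4, in either of its two cases, and set $\lambda=\bar\lambda\tilde\alpha$. Then
$$
\hat R(V):=\frac{2\mathcal L(W)}P=\frac1P\sum_\mu\big(y^\mu-f_V(x^\mu)\big)^2+\frac{\bar\lambda}K\|V\|_F^2 .
$$
In C.1–C.3, $C$ depends only on $\Delta$. We first fix a rational $\chi>0$, small in terms of $\varepsilon,\omega,\Delta$, and then choose $\gamma$ and $\tilde\alpha$. All these choices are effective.

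### C.1 Replacing the teacher by an orthonormal one

The map $V\mapsto f_V$ is Lipschitz from operator norm to $L^2$ on every operator-norm ball, with a computable constant independent of $K$ and $N$. To see this, write $c_j(\rho)=\rho^j\tilde c_j(\rho^2)$, where $\tilde c_j$ is a polynomial. For $j\ge1$, the degree-$j$ Hermite component of $f_V$ corresponds isometrically to the tensor
$$
(V^\top)^{\otimes j}\Big(K^{-1/2}\sum_k\tilde c_j(|v_k|^2)\,e_k^{\otimes j}\Big),
$$
where $(e_k)$ is the standard basis of $\mathbb R^K$. On such a ball, both the operator and the tensor to which it is applied are bounded and Lipschitz in $V$.

With probability tending to one, the singular values of $V^\star$ are within $2\sqrt\gamma$ of one [20]. Let $U$ be its polar factor. For small $\gamma$ we have $\|f_{V^\star}-f_U\|\le\chi$, and hence, for all $V$,
$$
\big|\mathcal E(V)-\|f_V-f_U\|^2\big|\le\chi\big(\|f_V-f_U\|^2+2\big). \tag{21}
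$$

### C.2 Comparing empirical and population risks

We use two standard facts.

- Sets defined by one polynomial inequality of degree at most $2n$ in $d$ parameters form a class of VC dimension at most $2d\log_2(24n)$ [18, Theorem 8.3].
- A polynomial $G$ of degree at most $n$ in Gaussian variables satisfies $\mathbb EG^4\le9^n(\mathbb EG^2)^2$ [19, Chapter 5].

Condition on the teacher. Put $G_V=y-f_V(x)$, $m_V=\mathbb EG_V^2=\mathcal E(V)+\Delta$ and $T=2\cdot9^n/\chi$. The events $\{G_V^2>u\}$ depend polynomially on the $NK+1$ parameters $(V,u)$. By the Vapnik–Chervonenkis inequality, once $\tilde\alpha$ exceeds a bound depending only on $n$ and $\chi$, their empirical and true probabilities differ uniformly by at most $\chi/(2T)$, with probability tending to one. Integrating over $0\le u\le Tm_V$ gives
$$
\frac1P\sum_\mu G_V(x^\mu,y^\mu)^2\ge\mathbb E\min(G_V^2,Tm_V)-\frac\chi2m_V\ge\Big(1-\frac{9^n}T-\frac\chi2\Big)m_V=(1-\chi)m_V.
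$$
With (21), this yields
$$
\hat R(V)\ge(1-2\chi)R(V)+\Delta-C\chi\qquad\text{for all }V. \tag{22}
$$

By C.1, there is a computable $\xi>0$ such that $R\le R(V_0)+\chi$ on $\Omega=\{V:\|V-V_0\|_{\rm op}\le\xi\}$. Given the teacher, both $\hat R(V_0)$ and the uniform average of $\hat R$ over $\Omega$ are means of $P$ i.i.d. variables of bounded variance. By Chebyshev's inequality and (21), with probability tending to one,
$$
\max\big\{\hat R(V_0),\ \operatorname{avg}_\Omega\hat R\big\}\le R(V_0)+\Delta+C\chi. \tag{23}
$$

### C.3 Proof of Theorem 1

If $M$ does not halt, then $\vartheta_K\ge1$ for all $K$. It therefore suffices to treat the two cases of Proposition 4.

**Zero temperature.** By (22) and (23), every global minimizer satisfies $R(V)\le R(V_0)+C\chi\le R(V_0)+\omega$. Proposition 4 and (21) give the required bounds on $\mathcal E_\infty$.

**Positive temperature.** A standard Gaussian $K\times N$ matrix has operator norm at most $4\sqrt N$ with probability at least $1/2$, and its density is at most $1/2$. So $\Omega$ has volume at least $(\xi/4)^{NK}$ in the variable $W$. For large $\tilde\alpha$, Jensen's inequality and (23) give
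$$
\ln\mathcal Z\ge-\frac{\beta P}2\big(R(V_0)+\Delta+C\chi\big). \tag{24}
$$

For the upper bound, use (22) together with
$$
(1-2\chi)R\ge(1-4\chi)R+\chi R+\chi\bar\lambda\|W\|_F^2/(NK).
$$
Take $\tilde\alpha$ large enough that $\beta\tilde\alpha\chi\ge2$ and $\beta\lambda\chi\ge2\pi$. Then $(1+R)e^{-\beta P\chi R/2}\le1$ and $\int e^{-\beta\lambda\chi\|W\|_F^2/2}dW\le1$. Hence, for $0\le u\le3$,
$$
\int_{R\ge u}(1+R)\,e^{-\beta\mathcal L}\,dW\le\exp\Big(-\frac{\beta P}2(u+\Delta-C\chi)\Big). \tag{25}
$$

Taking $u=R(V_0)+\omega$ and using (24) gives $\langle(1+R)\mathbf 1_{R\ge u}\rangle\le e^{-\beta P\omega/4}$. By (21), $\mathcal E\le2(1+R)$, so this region contributes $o(1)$ to $\mathcal E_\beta$. On its complement, Proposition 4 and (21) give $\mathcal E\le3\varepsilon/4$ in case (a) and $\mathcal E\ge1-3\varepsilon/4$ in case (b).

For the free entropy, put $\Phi_c=-\beta\tilde\alpha(R_c+\Delta)/2$ and require $\beta\tilde\alpha\omega\ge4$. In case (a), (25) with $u=\inf R$ gives $\Phi\le\Phi_c-1$. In case (b), (24) gives $\Phi\ge\Phi_c+1$.

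**Disorder averages at fixed $K$.** It remains to check uniform integrability in $N$. Let $\mathbb E_0$ denote expectation over the Gaussian measure proportional to $e^{-\beta\lambda\|W\|_F^2/2}$, and set
$$
Y=\frac\beta{2NK}\sum_\mu\mathbb E_0\big(y^\mu-f_V(x^\mu)\big)^2 .
$$
Each moment of $Y$ is bounded in $N$. Jensen's inequality gives $|\Phi-\frac12\ln(2\pi/\beta\lambda)|\le Y$. It also shows that the Gibbs measure has density at most $e^{NKY}$ with respect to this Gaussian measure. Gaussian tail bounds then give $\langle\|V\|_F^{2n}\rangle\le C'(1+Y)^n$, with $C'$ independent of $N$. At zero temperature, use $\bar\lambda\|V\|_F^2/K\le\hat R(0)$ instead. Finally, $\mathcal E(V)\le C'(1+\|V\|_F^{2n}+\|V^\star\|_F^{2n})$. So $\mathcal E_\beta$ and $\Phi$ are bounded in $L^2$. ∎

### C.4 Proof of Corollary 2

(i) Comparing the output with $1/2$, or with $\Phi_c$, would decide whether $M$ halts.

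(ii) The proof of Theorem 1(a) used only $K\ge K_0$ and $\vartheta_K\ge1$, and $\vartheta_K$ is nonincreasing in $K$. If the claim failed for $F$, then $\vartheta_{K_0+F(M)}<1$ would hold exactly for the halting machines. This condition is decidable by Tarski's theorem on real closed fields, a contradiction.

(iii) Use the normalization of Appendix B. Every minimizer satisfies $R(V)\le R(V_0)+sr$, so (18) gives $K^{-1}\sum_{k\text{ short}}\Psi(t_k)\le-1/2$. Since $\Psi$ is bounded on the unit ball, a fixed positive fraction of the units are short and have $\Psi(t_k)<0$. By (16), these units have $\Psi(t_k/|t_k|)<1$. By Theorem 3, each has two overlaps $|v_k\cdot u_l|\ge r\theta/8$. At fixed $K$, $\|V^\star-U\|_{\rm op}\to0$ in probability, which transfers the bound to $m$. ∎
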